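# ORACLE RESOLUTION: HOW FINE A DECISION A GAUSSIAN MODEL OF A TRIAL CAN GET RIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Limits on personalization are usually derived in a Gaussian oracle, while trials record binary outcomes in regions that may be nearly empty. Classical equivalence theory connects the two under smoothness or dimension restrictions. We give a finite-sample comparison that needs neither. Suppose every one-observation likelihood ratio lies in $[e^{-\delta},e^{\delta}]$, and an analysis has output entropy at most $H$ under each parameter value. If $\delta(1+H)\to0$, the analysis can be moved from the trial to the oracle, or back, with $1+o(1)$ times the sample size and an $o(1)$ change in its output law. This holds uniformly over an arbitrary parameter class. Questions with one correct answer transfer without any entropy condition. For general analyses the condition is sharp: when $\delta H\to x>0$, transfer can fail in both directions, even with diverging event counts in every region. As $x$ grows, the oracle can understate the required sample by a factor linear in $x$ and overstate it by a factor exponential in $x$. Our upper bounds have the same forms.

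## 1 INTRODUCTION

Theory for subgroup selection often begins by replacing a trial with Gaussian estimates of regional effects. The replacement is least obviously justified where personalization is most interesting: many overlapping regions, few patients in each, and rare outcomes. This raises a question that precedes every oracle calculation: **how fine a decision can the Gaussian model of a trial get right?**

Anonymous (2027) makes the issue concrete. That paper introduces evidence resolution, the finest action granularity a sample can defend. It derives localization and certification costs in a balanced Gaussian model, then applies Normal power calculations to rare binary outcomes. For overlapping regions it computes a likelihood-ratio kernel, from which it obtains only a necessary condition for detection, its (T12). This leaves open whether the kernel determines what a trial can do, and whether oracle limits are limits for the trial.

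We answer both questions. Two quantities govern the comparison. One is the largest log-likelihood ratio $\delta$ that a single patient can contribute. The other is the entropy $H$ of the reported conclusion when the truth is held fixed. The oracle is faithful up to $o(1/\delta)$ nats, and in general no further. We call the scale $1/\delta$ the **oracle resolution**.

The entropy measures how much a conclusion varies across repetitions of the trial. A test has $H\le\log2$, however complicated its hypotheses. Choosing one of $2^r$ near-tied regions can have $H$ of order $r$. The dimension of the model, the masses and overlaps of its regions, and the number of events per region do not enter the bounds.

Our contributions are: **(i)** a two-sided, dimension-free transfer theorem between i.i.d. sampling and its Gaussian oracle; **(ii)** a rare-outcome trial showing that the scale $1/\delta$ is sharp in both directions; **(iii)** transfer of certification with exact error control, and an extension to references estimated from a pilot; and **(iv)** consequences for arbitrary overlapping regions and for estimating the value of personalization.

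## 2 RELATION TO ASYMPTOTIC EQUIVALENCE, GAUSSIAN APPROXIMATION, AND CHANNEL COMPARISON

Le Cam equivalence transfers every bounded-loss decision problem. It is known for regression, density estimation, and generalized linear models under smoothness conditions (Brown & Low, 1996; Nussbaum, 1996; Grama & Nussbaum, 1998), and for multinomials with sufficiently few cells (Carter, 2002). It can fail at Hölder smoothness $1/2$ (Brown & Zhang, 1998). We impose no smoothness or dimension condition. Instead we allow a vanishing relative increase in sample size and identify which analyses still transfer. Comparison through $k$-action problems, and the minimax argument that converts Bayes comparisons into procedures, are classical (Torgersen, 1991).

High-dimensional central limit theorems approximate probabilities of sets such as rectangles (Chernozhukov, Chetverikov, & Kato, 2017). They justify particular statistics, but do not show that a task impossible in the oracle is impossible in the trial. Comparisons of sparse and Gaussian models by interpolation or replacement control free energy or mutual information as the degree grows (Guerra & Toninelli, 2004; Deshpande, Abbe, & Montanari, 2017). We borrow the idea of interpolating between Poisson and Gaussian observations.

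The closest earlier tool is the less-noisy order of Körner and Marton (1977), which tensorizes and has a $\chi^2$ characterization (Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018). The quadratic cases of our theorem, namely part (c) and part (b) with $p=2$, are essentially applications of that idea. Quadratic comparisons do not directly give sharp error probabilities, and they do not handle tasks with many acceptable answers. For these we use a high-order norm of the posterior, related to Arimoto's (1977) conditional entropy. The contribution is the **emulation of whole output laws, its entropy criterion, and the sharpness of that criterion**.

## 3 ORACLE RESOLUTION AND ITS INFORMATION LIMITS

### 3.1 THE TRIAL AND ITS ORACLE

Let $\{P_\theta:\theta\in\Theta\}$ be any family of laws for one observation on a standard Borel space. Fix a reference law $P_0$, write $\ell_\theta=dP_\theta/dP_0$, and assume

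$$e^{-\delta}\le \ell_\theta\le e^{\delta}\qquad(\theta\in\Theta).\tag{1}$$

The **trial** $\mathsf T(t)$ observes a Poisson$(t)$ number of independent draws from $P_\theta$. Fixed sample sizes are treated in Corollary 1.

The **oracle** $\mathsf G(t)$ observes a Gaussian process $W(f)$, $f\in L^2(P_0)$, with mean $t\langle f,\ell_\theta-1\rangle$ and covariance $t\langle f,f'\rangle$. As an experiment, it depends only on $t$ and the kernel

$$K_{\theta\eta}=\mathbb E_0[(\ell_\theta-1)(\ell_\eta-1)].$$

For example, consider binary outcomes in region-by-arm cells $c$ with known masses $m_c$ and risks $\mu_\theta(c)$. The oracle is equivalent to independent estimates

$$\widehat\mu(c)\sim N\!\left(\mu_\theta(c),\ \frac{\mu_0(c)(1-\mu_0(c))}{t\,m_c}\right).$$

Correlated policy-value estimates are linear combinations of these. Condition (1) bounds the risk ratios for events and non-events. It requires no lower bound on masses, propensities, or baseline risks.

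An **analysis** $\phi$ is a randomized procedure with finitely many possible outputs. Write $\phi_\theta$ for its output law under $\theta$, and $H(\phi_\theta)$ for the Shannon entropy of that law in nats.

### 3.2 TWO-SIDED TRANSFER

For $p\ge2$, define the exchange rates

$$A_p(\delta)=e^{\delta}\{1+(p-2)\delta\},\qquad B_p(\delta)=e^{(2p-3)\delta}.$$

Throughout, $(\mathsf E,\mathsf E')$ denotes either of the pairs

$$\big(\mathsf G(t),\,\mathsf T(A_pt)\big)\qquad\text{or}\qquad\big(\mathsf T(t),\,\mathsf G(B_pt)\big).$$

**Theorem 1 (trial–oracle transfer).** Assume (1), and let $t>0$ and $p\ge2$.

**(a) Emulation.** For every analysis $\phi$ on $\mathsf E$ there is an analysis $\phi'$ on $\mathsf E'$ such that

$$\boxed{\ \mathrm{TV}(\phi_\theta,\phi'_\theta)\le\frac{1+H(\phi_\theta)}{p}\quad\text{for every }\theta.\ }$$

**(b) One correct answer.** Suppose each $\theta$ has a designated correct output $a_\theta$. For every $\phi$ on $\mathsf E$ there is a $\phi'$ on $\mathsf E'$ such that

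$$1-\phi'_\theta(a_\theta)\le\frac{p}{p-1}\{1-\phi_\theta(a_\theta)\}\quad\text{for every }\theta.$$

**(c) Squared error.** Take $p=2$, so both exchange rates equal $e^\delta$. Let $f$ be a bounded map from $\Theta$ to a separable Hilbert space. For every estimator of $f(\theta)$ on $\mathsf E$, some estimator on $\mathsf E'$ has no larger mean squared error at any $\theta$.

The proof is in Appendix A. Part (b) covers all composite tests and all exact-localization problems with a unique winner, with any number of candidates.

**Corollary 1 (equivalence below the oracle resolution).** Consider any sequence of models with sample size $n\to\infty$, and analyses with $\sup_\theta H(\phi_\theta)\le H$. If

$$\delta(1+H)\to0,$$

then each analysis of $n$ i.i.d. observations can be emulated in $\mathsf G((1+o(1))n)$. Conversely, each analysis of $\mathsf G(n)$ can be emulated from $(1+o(1))n$ i.i.d. observations. In both directions the total variation error tends to zero uniformly in $\theta$.

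The proof is in Appendix C. No relation between $\delta$ and $n$ is required. A direct replacement argument would accumulate a third-order error from each patient and need $n\delta^3\to0$. Our proof bounds each error by a fraction of the information gained from that patient, so a proportional increase in sample size pays for all of them.

### 3.3 THE BOUNDARY IS SHARP IN BOTH DIRECTIONS

Fix $x,y>0$ and let $\gamma\downarrow0$. Take $M=\lceil e^{x/\gamma}\rceil$ equal-mass regions, with event risk $(1+\gamma\theta_j)/M$ in region $j$ and $\theta\in\{-1,1\}^M$. The reference risk is $1/M$. Set $t=yM^2/\gamma$.

We consider two tasks: report one region with elevated risk, or report one with reduced risk. Success probability is averaged over uniform $\theta$. Condition (1) holds with $\delta=-\log(1-\gamma)$, every analysis has entropy at most $H=\log M$, and $\delta H\to x$.

Let $\sigma(v)=1/(1+e^{-v})$ and $h(u)=u\log u-u+1$. Let $u_-<1<u_+$ be the endpoints of the interval $\{u\ge0:yh(u)\le x\}$.

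**Theorem 2 (failure at the oracle resolution).** The optimal success probabilities have the following limits.

| Task | Trial | Oracle |
|---|---|---|
| Elevated risk | $\sigma\big(2y(u_+-1)\big)$ | $\sigma\big(2\sqrt{2xy}\big)$ |
| Reduced risk | $\sigma\big(2y(1-u_-)\big)$ | $\sigma\big(2\sqrt{2xy}\big)$ |

For every $x,y>0$,

$$y(1-u_-)<\sqrt{2xy}<y(u_+-1).$$

Hence both directions of Corollary 1 fail if its hypothesis is replaced by $\delta H\to x$, for any $x>0$.

Moreover, consider the worst-case sample multiplier needed for emulation within total variation $0.1$, as $\delta\to0$ and $\delta H\to x$. It satisfies these asymptotic bounds.

| Direction | Necessary | Sufficient |
|---|---|---|
| Trial emulates oracle | $x$ | $1+10x$ |
| Oracle emulates trial | $(e^x-1)/(8x)$ | $e^{20x}$ |

The proof is in Appendix B.

In this example each region has about $y/\gamma\to\infty$ expected events. In Corollary 1 almost every region may be empty. Diverging regional event counts are therefore **neither necessary nor sufficient** for the oracle to give the right answer.

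## 4 CONSEQUENCES FOR CERTIFICATION, OVERLAP, AND VALUE

All proofs for this section are in Appendix C.

### 4.1 CERTIFICATION AT THE SAME ERROR LEVEL

A certifier deploys one of finitely many candidates or abstains. Each $\theta$ determines which candidates are valid. The certifier has level $\alpha$ if it deploys an invalid candidate with probability at most $\alpha$ under every $\theta$. Its power at $\theta$ is the probability of deploying a valid one.

**Corollary 2 (certification transfer).** Assume (1), and suppose at most $m$ candidates are valid under each $\theta$. Put $\varepsilon=\{1+\log(m+1)\}/p$. For every level-$\alpha$ certifier on $\mathsf E$ there is a level-$\alpha$ certifier on $\mathsf E'$ whose power is smaller by at most $\varepsilon+\varepsilon/\alpha$ at every $\theta$.

For fixed $\alpha$, certification limits therefore transfer whenever $\delta\{1+\log(m+1)\}\to0$. With one signal among disjoint regions, $m=1$ at every depth. For arbitrary effects on $2^r$ candidates, $\delta r\to0$ suffices.

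### 4.2 AN ESTIMATED REFERENCE

Effects need not be small if a pilot supplies an accurate reference. Let $J$ be a finite-valued statistic from an independent pilot, whose value $j$ names a reference $P_{0,j}$. Let $\Theta_j$ be the set of parameters satisfying (1) relative to $P_{0,j}$. Give $J$ to both experiments, and form the oracle using $P_{0,J}$.

**Corollary 3 (frozen reference).** If $\Pr_\theta(\theta\notin\Theta_J)\le\zeta$ for every $\theta$, then Theorem 1(a) holds with $\zeta$ added to its bound.

Suppose, for example, that $\{\log\ell_\theta\}$ is a fixed compact subset of $L^\infty(P_0)$. On such a set, closeness in total variation implies closeness in supremum norm. Minimum-distance selection from a slowly refined finite net then gives $\delta,\zeta\to0$ with a pilot of size $o(n)$. This covers Hölder balls of **any positive smoothness** on a cube, with risks bounded away from zero and one.

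### 4.3 THE OVERLAP MATRIX DETERMINES THE LIMITS

In the single-endpoint region model of Anonymous (2027), the standardized score satisfies

$$G\mid X\sim N(d\,\mathbf 1\{X\in S_\theta\},1).$$

We allow arbitrary overlapping regions of unequal masses, and use the no-effect law as reference. The kernel is $K_{\theta\eta}=(e^{d^2}-1)P_X(S_\theta\cap S_\eta)$. The likelihood ratios are unbounded, but the comparison still holds.

**Proposition 1 (Gaussian scores).** In this model, Theorem 1 and Corollary 2 hold with finite exchange rates that depend only on $(p,d)$ and tend to one as $pd\to0$.

Thus, as $d\to0$, the **pairwise overlaps alone** determine the limits of detection and exact localization, up to a factor $1+o(1)$ in sample size and in error probability. Intersections of three or more regions have no first-order effect.

### 4.4 A SHARP CONSTANT FOR THE VALUE OF PERSONALIZATION

Consider a 1:1 trial with $M$ equal-mass regions and binary risks $(1\pm\tau_j)/2$ in the two arms, where $|\tau_j|\le d\le1/2$. Perfect personalization improves on random assignment by half of $V=M^{-1}\sum_j|\tau_j|$.

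**Corollary 4.** Suppose $M\to\infty$ and $nd^2/M$ stays bounded away from zero and infinity. The minimax mean squared error for $V$ from $n$ patients is

$$(\beta_*^2+o(1))\,d^2\left(\frac{\log\log M}{\log M}\right)^2,$$

where $\beta_*\approx0.28017$ is Bernstein's constant.

This transfers a Gaussian theorem of Cai and Low (2011), including its constant, to trials that may average fewer than one patient per region.

## 5 DISCUSSION AND LIMITATIONS

The results add a distinction to those drawn by Anonymous (2027). Detection, exact localization, and squared-error estimation transfer at any granularity. Choosing among many acceptable actions can exploit extreme noise, and there the discrete tails of the trial matter. The change occurs when the choice carries about $1/\delta$ nats of entropy.

The theorem has several limitations. The emulating analysis is obtained by a minimax argument and need not be computationally efficient. It is generally different from the original analysis, so the theorem does not validate a Welch test in sparse cells. Sampling is passive. Sharpness is a worst-case statement, and particular models may be Gaussian at finer resolution. Finally, the second table in Theorem 2 identifies linear and exponential growth but not the best constants.

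# SUPPLEMENTARY MATERIAL

## A PROOF OF THE TRANSFER THEOREM

The proof has three steps:

1. compare the two experiments through their generators;
2. bound the generators for a norm of the posterior;
3. convert that bound into a single analysis that works for every parameter.

Until Section A.4, $\Theta$ is finite. Products of vectors are coordinatewise.

### A.1 INTERPOLATION BETWEEN THE EXPERIMENTS

Under the reference law, let $N$ be a unit-rate Poisson process, let $Z_i\sim P_0$, and let $(W_\theta(v))_\theta$ be Brownian motion with covariance matrix $K$. Take all of these independent. The likelihood ratios of $\mathsf T(u)$ and $\mathsf G(v)$ are

$$L_\theta(u)=\prod_{i\le N(u)}\ell_\theta(Z_i),\qquad \Lambda_\theta(v)=\exp\{W_\theta(v)-vK_{\theta\theta}/2\}.$$

Call $\psi\in C^2((0,\infty)^\Theta)$ **regular** if $\psi$, $x_\theta\partial_\theta\psi$, and $x_\theta x_\eta\partial_\theta\partial_\eta\psi$ are all bounded in absolute value by a constant times $\sum_\theta x_\theta$. Define

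$$\mathcal T\psi(x)=\mathbb E_0\psi(x\ell(Z))-\psi(x),$$

$$\mathcal G\psi(x)=\frac12\sum_{\theta,\eta}K_{\theta\eta}x_\theta x_\eta\partial_\theta\partial_\eta\psi(x)=\frac12\,\mathbb E_0\,\frac{d^2}{d\epsilon^2}\psi\big(x\{1+\epsilon(\ell(Z)-1)\}\big)\Big|_{\epsilon=0}.$$

**Lemma A.1 (generator comparison).** Suppose each $\ell_\theta$ is positive and in $L^2(P_0)$. Let $\psi$ be regular and $w\in(0,\infty)^\Theta$.

- If $\mathcal G\psi\le A\,\mathcal T\psi$ everywhere, then $\mathbb E\psi(w\Lambda(t))\le\mathbb E\psi(wL(At))$.
- If $\mathcal T\psi\le B\,\mathcal G\psi$ everywhere, then $\mathbb E\psi(wL(t))\le\mathbb E\psi(w\Lambda(Bt))$.

*Proof.* Put $R(u,v)=wL(u)\Lambda(v)$ and $F(u,v)=\mathbb E\psi(R(u,v))$. Conditioning on $\Lambda(v)$ and compensating the Poisson jumps gives

$$F(u,v)-F(0,v)=\int_0^u\mathbb E\,\mathcal T\psi(R(s,v))\,ds.$$

Conditioning on $L(u)$ and applying Itô's formula gives

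$$F(u,v)-F(u,0)=\int_0^v\mathbb E\,\mathcal G\psi(R(u,s))\,ds.$$

The martingale terms have mean zero by regularity.

The family $R(u,v)$ is continuous in $L^1$. Both $\mathcal T\psi$ and $\mathcal G\psi$ are continuous with at most linear growth. Hence the two integrands are jointly continuous, and $F$ is $C^1$.

Under the first hypothesis,

$$\frac{d}{ds}F(As,t-s)=\mathbb E\,(A\mathcal T\psi-\mathcal G\psi)(R(As,t-s))\ge0.$$

Integrate over $[0,t]$. Under the second hypothesis, use $F(t-s,Bs)$. QED.

### A.2 A ONE-OBSERVATION INEQUALITY

**Lemma A.2.** Let $q$ be a random variable in $[e^{-\delta},e^\delta]$, let $p\ge2$, and write $m_p=(\mathbb Eq^p)^{1/p}$ and $m_1=\mathbb Eq$. Then

$$\frac1{A_p}\cdot\frac{p-1}{2}\operatorname{Var}q\ \le\ m_p-m_1\ \le\ B_p\cdot\frac{p-1}{2}\operatorname{Var}q.$$

*Proof.* Taylor's formula gives

$$b(y):=\frac{y^p-1}{p}-(y-1)=(p-1)(y-1)^2\int_0^1(1-s)\{1+s(y-1)\}^{p-2}ds.$$

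For the upper bound take $y=q/m_1$, so $\mathbb Ey=1$ and $y\le e^{2\delta}$. Concavity of the $p$th root gives

$$\frac{m_p-m_1}{m_1}\le\frac{\mathbb Ey^p-1}{p}=\mathbb Eb(y)\le\frac{p-1}{2}\,e^{2(p-2)\delta}\,\frac{\operatorname{Var}q}{m_1^2}.$$

Now use $m_1\ge e^{-\delta}$.

For the lower bound take $y=q/m_p$, so $\mathbb Ey^p=1$ and $y\ge e^{-2\delta}$. By the weighted AM–GM inequality, $1+s(y-1)\ge y^s\ge e^{-2\delta s}$. With $v=2(p-2)\delta$, the integral in $b(y)$ is therefore at least

$$\int_0^1(1-s)e^{-vs}ds\ge\frac1{2+v}.$$

For $v>0$ this last inequality is equivalent to $e^{-v}\ge(2-v)/(2+v)$, and for $v=0$ it is an equality. Since $\mathbb E(y-1)^2\ge\operatorname{Var}y$,

$$\frac{m_p-m_1}{m_p}=\mathbb Eb(y)\ge\frac{p-1}{2+v}\,\frac{\operatorname{Var}q}{m_p^2}.$$

Now use $m_p\le e^\delta$. QED.

### A.3 THE BAYES COMPARISON

**Lemma A.3.** Fix a prior $w$, gains $u(\theta,a)\ge0$, and a probability vector $r_\theta$ on the outputs for each $\theta$. Let $\phi'$ be the Bayes analysis for $(w,u)$ on $\mathsf E'$. Every analysis $\phi$ on $\mathsf E$ satisfies

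$$\sum_{\theta,a}w_\theta\phi_\theta(a)\,u(\theta,a)^{1-1/p}r_\theta(a)^{1/p}\ \le\ \Big(1-\frac1p\Big)\sum_{\theta,a}w_\theta\phi'_\theta(a)u(\theta,a)+\frac1p.\tag{2}$$

*Proof.* Discard parameters of zero prior mass. Define

$$c(\theta,a)=u(\theta,a)^{1-1/p}r_\theta(a)^{1/p},\qquad s_a(x)=\sum_\theta x_\theta c(\theta,a),\qquad\psi(x)=\Big(\sum_as_a(x)^p\Big)^{1/p}.$$

Omit from the last sum any $a$ with $c(\cdot,a)\equiv0$. If none remain, (2) is trivial.

For fixed $x$, put

$$\nu_a=\frac{s_a(x)^p}{\psi(x)^p},\qquad \pi_{a\theta}=\frac{x_\theta c(\theta,a)}{s_a(x)},\qquad q_a(z)=\sum_\theta\pi_{a\theta}\ell_\theta(z).$$

Here $\nu$ is a probability vector on outputs, and each $\pi_{a\cdot}$ is a probability vector on $\Theta$. Differentiation gives

$$x_\theta\partial_\theta\psi=\psi\,\mathbb E_\nu\pi_{a\theta},\qquad x_\theta x_\eta\partial_\theta\partial_\eta\psi=(p-1)\,\psi\operatorname{Cov}_\nu(\pi_{a\theta},\pi_{a\eta}),$$

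so $\psi$ is regular.

Each $q_a$ lies in $[e^{-\delta},e^\delta]$ and has $\mathbb E_0q_a=1$. Also $s_a(x\ell(z))=s_a(x)q_a(z)$. Consequently,

$$\mathcal T\psi=\psi\,\mathbb E_0\big[(\mathbb E_\nu q_a^p)^{1/p}-\mathbb E_\nu q_a\big],\qquad \mathcal G\psi=\psi\,\frac{p-1}{2}\,\mathbb E_0\operatorname{Var}_\nu q_a.\tag{3}$$

Applying Lemma A.2 at each $z$ yields $\mathcal G\psi\le A_p\mathcal T\psi$ and $\mathcal T\psi\le B_p\mathcal G\psi$. Let $R$ and $R'$ be the likelihood-ratio vectors of $\mathsf E$ and $\mathsf E'$. Lemma A.1 gives

$$\mathbb E\psi(wR)\le\mathbb E\psi(wR').\tag{4}$$

The left side of (2) equals $\mathbb E\sum_a\phi(a\mid\text{data})\,s_a(wR)$, which is at most $\mathbb E\psi(wR)$.

For the right side, Hölder's inequality gives

$$s_a(x)^p\le\Big(\sum_\theta x_\theta u(\theta,a)\Big)^{p-1}\sum_\theta x_\theta r_\theta(a).$$

Write $U(x)=\max_a\sum_\theta x_\theta u(\theta,a)$. Summing over $a$ and then using AM–GM,

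$$\psi(x)\le U(x)^{1-1/p}\Big(\sum_\theta x_\theta\Big)^{1/p}\le\Big(1-\frac1p\Big)U(x)+\frac1p\sum_\theta x_\theta.$$

Set $x=wR'$ and take expectations. Then $\mathbb EU(wR')$ is the Bayes gain on $\mathsf E'$, and $\mathbb E\sum_\theta w_\theta R'_\theta=1$. Combining this with (4) proves (2). QED.

### A.4 FROM PRIORS TO A SINGLE ANALYSIS

Now let $\Theta$ be arbitrary. Every law in $\mathsf E'$ is dominated by its reference law $Q$. Analyses on $\mathsf E'$ with $k$ outputs form a convex, weak\* compact subset of $L^\infty(Q)^k$. Each map $\phi'\mapsto\phi'_\theta(a)$ is linear and weak\* continuous. By the finite intersection property, it suffices to meet the closed constraints below on every finite subset of $\Theta$.

**Lemma A.4 (emulation on lists).** Fix an analysis $\phi$ on $\mathsf E$. For each $\theta$, fix a set $D_\theta$ of outputs and a probability vector $r_\theta$ such that

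$$\varepsilon_\theta=\frac1p\Big\{1+\sum_{a\in D_\theta}\phi_\theta(a)\log\frac1{r_\theta(a)}\Big\}$$

is finite, with terms having $\phi_\theta(a)=0$ omitted. Some analysis $\phi'$ on $\mathsf E'$ satisfies

$$\sum_{a\in D_\theta}\big(\phi_\theta(a)-\phi'_\theta(a)\big)_+\le\varepsilon_\theta\quad\text{for every }\theta.$$

*Proof.* We may take $\Theta$ finite. For $u\in[0,1]$ and $r\in(0,1]$,

$$u^{1-1/p}r^{1/p}\ge u\,r^{1/p}\ge u-(1-r^{1/p})\ge u-\frac1p\log\frac1r.$$

Apply (2) to gains $u(\theta,a)\in[0,1]$ that vanish outside $D_\theta$, and write $z_{\theta a}=w_\theta u(\theta,a)$. For every such $(w,z)$, some $\phi'$ satisfies

$$\sum_{\theta,a}z_{\theta a}\{\phi_\theta(a)-\phi'_\theta(a)\}-\sum_\theta w_\theta\varepsilon_\theta\le0.$$

The pairs $(w,z)$ form a polytope. The achievable arrays $(\phi'_\theta(a))$ form a compact convex set, and the expression is affine in each argument. By the minimax theorem, a single $\phi'$ satisfies the inequality for all $(w,z)$. Take $w$ to be a point mass and maximize over $z$. QED.

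### A.5 PROOF OF THEOREM 1

**Part (a).** Apply Lemma A.4 with $D_\theta$ the full output set and $r_\theta=\phi_\theta$.

**Part (b).** Apply (2) with $u(\theta,a)=r_\theta(a)=\mathbf 1\{a=a_\theta\}$. For every finitely supported prior, some $\phi'$ satisfies

$$\Big(1-\frac1p\Big)\sum_\theta w_\theta\{1-\phi'_\theta(a_\theta)\}\le\sum_\theta w_\theta\{1-\phi_\theta(a_\theta)\}.$$

Minimax and compactness, as in Section A.4, give a single $\phi'$ for all $\theta$.

**Part (c).** For finite $\Theta$, use the regular function

$$\psi(x)=\frac{\|\sum_\theta x_\theta f(\theta)\|^2}{S},\qquad S=\sum_\theta x_\theta.$$

In an experiment with likelihood-ratio vector $R$, the Bayes risk is $\sum_\theta w_\theta\|f(\theta)\|^2-\mathbb E\psi(wR)$. Define

$$\bar f=\frac1S\sum_\theta x_\theta f(\theta),\qquad q=\frac1S\sum_\theta x_\theta\ell_\theta,\qquad c=\frac1S\sum_\theta x_\theta\{f(\theta)-\bar f\}\ell_\theta.$$

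Then $\mathbb E_0q=1$ and $\mathbb E_0c=0$. With $q_\epsilon=1+\epsilon(q-1)$,

$$\psi\big(x\{1+\epsilon(\ell-1)\}\big)=S\Big\{q_\epsilon\|\bar f\|^2+2\epsilon\langle\bar f,c\rangle+\frac{\epsilon^2\|c\|^2}{q_\epsilon}\Big\}.$$

Hence $\mathcal T\psi=S\,\mathbb E_0(\|c\|^2/q)$ and $\mathcal G\psi=S\,\mathbb E_0\|c\|^2$. Each is at most $e^\delta$ times the other. By Lemma A.1, the Bayes risk on $\mathsf E'$ is at most that on $\mathsf E$.

Estimators with values in the closed convex hull of $f(\Theta)$ form a convex, weakly compact subset of the Hilbert-valued space $L^2(Q)$. This set contains the Bayes estimators. On it each risk is convex and norm-continuous, hence weakly lower semicontinuous. Sion's minimax theorem gives a dominating estimator on every finite subset of $\Theta$. The finite intersection property completes the proof. QED.

## B PROOF OF THEOREM 2

### B.1 THE ORACLE

The kernel satisfies $tK_{\theta\eta}=s^2\sum_j\theta_j\eta_j$, where $s^2=y\gamma/(1-1/M)$. The oracle is therefore equivalent to independent observations $Y_j\sim N(s\theta_j,1)$.

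The posterior log-odds of $\theta_j=1$ are $2sY_j$. Since $s\to0$, we have $\max_jY_j/\sqrt{2\log M}\to1$ in probability. Thus

$$2s\max_jY_j\to2\sqrt{2xy}\quad\text{in probability}.$$

The optimal success probability is the expectation of the largest posterior probability. Bounded convergence gives the elevated-risk limit, and symmetry gives the reduced-risk limit.

### B.2 THE TRIAL

Given $\theta$, all event and non-event counts are independent Poisson variables. The non-event count in region $j$ has mean $\lambda_0-y\theta_j$, where $\lambda_0=y(M-1)/\gamma$. The joint law of these counts has KL divergence at most $My^2/\lambda_0\le2y\gamma$ from a law that does not depend on $\theta$. By Pinsker's inequality, ignoring them changes optimal success by $o(1)$.

The event count is $N_j\sim\mathrm{Poisson}(y/\gamma+y\theta_j)$. The resulting posterior log-odds are

$$N_j\log\frac{1+\gamma}{1-\gamma}-2y=(2+o(1))\,\gamma N_j-2y.\tag{5}$$

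Under the uniform prior, the $N_j$ are i.i.d. The Poisson Chernoff bound and Stirling's formula give

$$\gamma\log\Pr(\gamma N_j\ge yu)\to-yh(u)\quad(u>1),$$

$$\gamma\log\Pr(\gamma N_j\le yu)\to-yh(u)\quad(0<u<1).$$

Recall that $\gamma\log M\to x$. If $yh(u)>x$, a union bound shows that with probability tending to one no region lies in the corresponding tail. If $yh(u)<x$, independence shows that with probability tending to one some region does. Therefore

$$\gamma\max_jN_j\to yu_+,\qquad\gamma\min_jN_j\to yu_-$$

in probability, including when $u_-=0$. Substitution in (5) gives both trial limits.

### B.3 SEPARATION AND EXCHANGE RATES

Since $h(1)=h'(1)=0$ and $h''(u)=1/u$,

$$h(1+v)<v^2/2\quad(v>0),\qquad h(1-v)>v^2/2\quad(0<v\le1).$$

Combining these with $yh(u_+)=x\ge yh(u_-)$ gives the strict ordering.

All the limits are continuous in $y$, and optimal success is monotone in sample size. The limits are therefore unchanged by a factor $1+o(1)$ in sample size. Since $t\to\infty$, they are also unchanged when the Poisson sample size is replaced by a fixed one. Uniform emulation with vanishing error would preserve average success, so it is impossible in both directions.

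For the multipliers, note that $\sigma(2)-0.1>\sigma(1)$.

- **Trial emulates oracle.** The oracle attains limiting success $\sigma(2)$ on the reduced-risk task at $y=1/(2x)$. The trial's limit is at most $\sigma(2y)$, so emulation requires $y\ge1/2$. The ratio is at least $x$.
- **Oracle emulates trial.** Take $y=1/(e^x-1)$. Then
$$yh(1+1/y)=(1+y)\log(1+1/y)-1\le\log(1+1/y)=x.$$
Hence $y(u_+-1)\ge1$, and the trial attains at least $\sigma(2)$ on the elevated-risk task. The oracle needs $y\ge1/(8x)$ to reach $\sigma(1)$. The ratio is at least $(e^x-1)/(8x)$.

For sufficiency, use Theorem 1(a) with $p=10(1+H)$. Then $p\delta\to10x$, so $A_p\to1+10x$ and $B_p\to e^{20x}$. QED.

## C PROOFS OF THE CONSEQUENCES

### C.1 PROOF OF COROLLARY 1

Take $p=\sqrt{(1+H)/\delta}$, which tends to infinity. Both $p\delta$ and $(1+H)/p$ equal $\sqrt{\delta(1+H)}$, which tends to zero. Thus $A_p,B_p\to1$.

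An analysis of $\mathsf G(n)$ transfers to $\mathsf T(t)$ with $t=A_pn$. A fixed sample of size $\lceil t+t^{2/3}\rceil$ simulates $\mathsf T(t)$ except with probability $o(1)$, by Chebyshev's inequality.

Conversely, run an $n$-observation analysis on $\mathsf T(n+n^{2/3})$, returning a fixed output if fewer than $n$ observations arrive. This changes the output law by $o(1)$ and raises its entropy by at most $\log2$. Now apply Theorem 1(a). QED.

### C.2 PROOF OF COROLLARY 2

In Lemma A.4, let $D_\theta$ consist of abstention and the valid candidates, and let $r_\theta$ be uniform on $D_\theta$. The resulting analysis has level at most $\alpha+\varepsilon$ and loses at most $\varepsilon$ in power.

Override its output by abstention independently with probability $\varepsilon/(\alpha+\varepsilon)$. This restores level $\alpha$ and costs at most a further $\varepsilon/\alpha$ in power. QED.

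### C.3 PROOF OF COROLLARY 3

For each $j$, apply Theorem 1(a) on $\Theta_j$ to the analysis conditional on $J=j$. Average the total variation bounds over $J$. Values with $\theta\notin\Theta_J$ contribute at most $\zeta$. The remaining values contribute at most $\{1+H(\phi_\theta)\}/p$, because conditioning reduces entropy. QED.

### C.4 PROOF OF PROPOSITION 1

Put $g=e^{dG-d^2/2}-1$ and $\omega=|dG-d^2/2|$. Then $\ell_\theta=1+\mathbf 1\{X\in S_\theta\}g$ is positive and square-integrable, so Lemma A.1 applies.

Every mixture $q_a$ in (3) has the form $1+b_a(X)g$ with $0\le b_a\le1$. It therefore lies in $[e^{-\omega},e^\omega]$, and

$$\operatorname{Var}_\nu q_a=g^2\operatorname{Var}_\nu b_a(X).$$

Apply Lemma A.2 pointwise with $\delta=\omega$. Since $X$ and $G$ are independent under the reference law, the generator comparisons hold with

$$A=\frac{\mathbb E_0g^2}{\mathbb E_0[g^2/A_p(\omega)]},\qquad B=\frac{\mathbb E_0[g^2B_p(\omega)]}{\mathbb E_0g^2}.$$

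In part (c), $\|c\|^2$ likewise equals $g^2$ times a function of $X$, so the same constants apply with $p=2$. The rest of Appendix A and Section C.2 use only these comparisons.

For $pd\le1$,

$$|g|/d\le(|G|+1)e^{|G|+1},\qquad1\le A_p(\omega)\le B_p(\omega)\le e^{2pd(|G|+1)}.$$

Also $g/d\to G$ as $d\to0$. Dominated convergence gives $A,B\to1$ as $pd\to0$. QED.

### C.5 PROOF OF COROLLARY 4

We use the following theorem of Cai and Low (2011). Fix $b>0$, and observe independent $N(\vartheta_j,1)$ variables with $|\vartheta_j|\le b$ for $j\le M$. The minimax mean squared error for $M^{-1}\sum_j|\vartheta_j|$ is

$$(\beta_*^2+o(1))\,b^2(\log\log M/\log M)^2.$$

With reference risk $1/2$, the trial has likelihood ratios $1\pm\tau_j$. Thus (1) holds with $\delta=\log2$, and $\mathsf G(t)$ is equivalent to independent $N(\tau_j,M/t)$ observations. Write $\mathcal R_G(t)$ for its minimax risk for $V$, which is nonincreasing in $t$. Rescaling the cited theorem shows that, for every fixed $b$,

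$$\mathcal R_G(b^2M/d^2)=(\beta_*^2+o(1))\,d^2(\log\log M/\log M)^2.\tag{6}$$

Let $\mathcal R_n$ be the minimax risk from $n$ patients. Estimators may be restricted to $[0,d]$. Compare the fixed sample with $\mathsf T(n/2)$ and $\mathsf T(2n)$, using Poisson tail bounds, and then apply Theorem 1(c). For a universal $c>0$,

$$\mathcal R_G(4n)-d^2e^{-cn}\le\mathcal R_n\le\mathcal R_G(n/4)+d^2e^{-cn}.$$

Both $n/4$ and $4n$ lie between fixed positive multiples of $M/d^2$. By monotonicity, both oracle risks have the asymptotics in (6). The remaining terms are negligible because $n$ is at least a constant multiple of $M$. QED.
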